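# Exact Scheduling of Many Deferrable Demands with Colocated Supply Is PSPACE-Hard, Even When the Supply Is a Fair Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** One deferrable demand served by colocated stochastic supply under net energy metering has an optimal policy with three procrastination parameters. Jeon, Tong, and Zhao asked for a parameterization that stays tractable when many demands with different arrival times and deadlines share the supply. For exactly optimal policies, this paper gives a negative answer under standard complexity assumptions. Fix a time-invariant tariff whose import rate exceeds its export rate, and fix any nondegenerate supply distribution with finitely many rational values and rational probabilities. Let the supply be i.i.d., the chargers identical, and all demands known in advance. We prove that computing an optimal action is PSPACE-hard, and that polynomial space suffices to compute one to any prescribed number of digits in cost. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, optimal policies have no polynomial-size circuits. Unconditionally, a piecewise-affine optimal policy can require $2^n$ convex zones when $2n+2$ demands are present. The cost differences involved are exponentially small, so these results do not exclude good approximate policies.

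## I. Introduction

Preemptive deadline scheduling with known resources has been understood since Horn reduced it to a network flow problem [1]. When the resource is renewable generation, the scheduler must divide the present supply among jobs before seeing the future supply. Electric vehicle (EV) charging stations and data centers with on-site generation face this problem in every interval.

Jeon, Tong, and Zhao [2] characterized the optimal policy for one deferrable job under net energy metering (NEM). With a time-invariant tariff and no other demand, the job takes all the local supply it can and buys power as late as possible. This rule is optimal on every sample path. With Markovian supply, time-varying rates, and price-responsive demand, three procrastination parameters still describe the optimal policy. Their paper closes by asking for a low-dimensional parameterization for many jobs with different arrival times and deadlines.

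There are reasons to hope for one. The problem is convex, the supply is exogenous, and the jobs interact only through their total load. Moreover, under a time-invariant tariff, the same authors later obtained the many-job policy in closed form when the supply is below one threshold or above another [3]. What remains is the division of supply between these thresholds, in the net-zero zone.

This paper shows that this remaining decision is as hard as any problem solvable in polynomial space. The difficulty does not come from a complicated supply model. Independent tosses of one fixed coin are enough.

### A. Related works

Without individual rate limits, earliest-deadline-first is optimal in the model of Bitar and Xu [4]. With rate limits, the known structural results include partial priority orders [5] and index policies with asymptotic guarantees [6]. Dertouzos and Mok [7] showed that no online multiprocessor scheduler matches a clairvoyant one. Their result concerns missing information. It leaves open whether the best causal policy for a known distribution is easy to compute.

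The complexity of deterministic charge scheduling is classified in [8]. For decisions under uncertainty, PSPACE-hardness goes back to Papadimitriou [9]. It holds for general restless bandits [10] and for online stochastic matching with edge weights and indivisible decisions [11]. Those reductions design the transition laws, or the graph, weights, and arrival probabilities. Two-stage stochastic linear programming is #P-hard [12], [13], and the multistage PSPACE-hardness proof in [12] uses distributions that depend on the decisions.

None of these freedoms is available here. Decisions are continuous, every unit of demand has the same value, every job is available on an interval, and the distribution is fixed before the instance is chosen. Approximation at fixed accuracy is a different question, with positive results for related packing problems [14].

The proof borrows four standard ideas: reduction from quantified Boolean formulas [15], replacing a variable and its negation by two variables [16], approximating a probability by nested intervals [17], and using a universal instance to exclude small policies, in the spirit of [18]. The scheduling constructions are, to our knowledge, new.

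### B. Summary of results and contributions

All results assume a time-invariant tariff, identical chargers, known jobs, and i.i.d. supply.

First, we prove a dichotomy over fixed supply distributions with finitely many rational values and rational probabilities. For a point mass, the problem is a linear program of polynomial size. For every other such distribution, computing an optimal action or the optimal cost to exponential accuracy is PSPACE-hard and can be done in polynomial space (Theorem 1). With data written in binary, the hardness of computing an action extends to supply that is clipped at a rated output (Proposition 2).

Second, for the same finite distributions, we show that offline computation does not remove the difficulty. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, optimal policies have no polynomial-size description that can be evaluated in polynomial time. For policies given by affine formulas on convex zones, we prove an exponential lower bound with no complexity assumption (Theorem 2).

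### C. Mathematical notations

Boldface letters denote vectors, $\mathbf 1$ is the all-ones vector, and $[x]^+=\max\{x,0\}$. Constants in $O(\cdot)$ may depend on the fixed supply distribution. A task is *PSPACE-hard* if every language in PSPACE can be decided in polynomial time with calls to that task. P/poly is the class of languages with polynomial-size Boolean circuits.

## II. Problem Formulation

We use the model of [2] with many deferrable jobs. Table I lists the main symbols.

**Table I. Notations for major variables**

| Symbol | Description |
|---|---|
| $[a_i,e_i]$, $y_i$ | Window and demand of job $i$ |
| $\mathbf y_t$, $\mathbf v_t$ | Remaining demands and service rates |
| $\bar v$ | Common maximum service rate |
| $g_t$, $L_t$ | Local supply and known inflexible demand |
| $\hat g_t=[g_t-L_t]^+$ | Net supply |
| $\pi^+,\pi^-$ | Import and export rates |
| $\gamma$ | Largest value of the supply |
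| $p$, $q=1-p$ | Probabilities of $g_t=\gamma$ and $g_t<\gamma$ |

### A. Demand

There are $T$ intervals and $N$ deferrable jobs. Job $i$ is *present* in the intervals $a_i,\dots,e_i$ and must receive $y_i$ units of energy in that window. Its service rate is any real number $v_{it}\in[0,\bar v]$ while it is present, and zero otherwise. Remaining demands evolve by $\mathbf y_{t+1}=\mathbf y_t-\mathbf v_t$. A state or action is *feasible* if every job can still receive exactly its demand by its deadline.

The site also has a known inflexible demand $L_t\ge0$. This is a convenience, since it is equivalent to $\lceil L_t/\bar v\rceil$ jobs whose window is the single interval $t$.

### B. Supply and costs

The scheduler observes $g_t$ and then chooses $\mathbf v_t$. The net consumption is $z_t=\mathbf 1^\top\mathbf v_t+L_t-g_t$, and the NEM payment is
$$
\pi^-z_t+(\pi^+-\pi^-)[z_t]^+ .
$$
The sum of the $z_t$ does not depend on the policy. Minimizing the expected payment is therefore the same as minimizing the expected import $\mathbb E\sum_t[z_t]^+$, which we call the cost.

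### C. The stochastic dynamic optimization

With $C_{T+1}=0$, the Bellman equation is
$$
Q_t(\mathbf y,g,\mathbf v)=[\mathbf 1^\top\mathbf v+L_t-g]^++C_{t+1}(\mathbf y-\mathbf v),\qquad
C_t(\mathbf y)=\mathbb E\min_{\mathbf v}Q_t(\mathbf y,g_t,\mathbf v),
$$
where the minimum is over feasible actions. An action is *$\varepsilon$-optimal* if its $Q_t$-value is within $\varepsilon$ of the minimum.

An instance lists $\bar v$, the jobs, and $L_1,\dots,L_T$. These data and $\varepsilon>0$ are rational and written in binary. The tariff and the supply distribution are fixed and are not part of the input.

### D. Model assumptions

- **A1)** The rates are rational and time invariant, with $\pi^+>\pi^-\ge0$.
- **A2)** The supplies $g_t$ are i.i.d. They take finitely many nonnegative rational values, at least two, with positive rational probabilities.
- **A3)** All jobs are known in advance and satisfy $y_i\le(e_i-a_i+1)\bar v$.
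- **A4)** There is no price-responsive demand.

These restrictions strengthen the lower bounds, which carry over to models that also allow Markovian supply, time-varying rates, random arrivals, or price-responsive demand. We impose completion as a constraint. In [2] and [3], it is enforced by a penalty whose slope exceeds $\pi^+$.

## III. Structure and Complexity of the Optimal Policy

### A. Priority between two jobs

A small example shows where the difficulty starts. One unit of net supply is available now. Each of the next two intervals has ample supply with probability $p$, and none otherwise. Job $R$ needs one unit and leaves after the first of these intervals. Job $A$ needs $\bar v+1$ units and stays through both, and then for one more interval in which supply is scarce.

A unit given to $R$ saves an import only if the next interval has no supply, so it is worth $q$. A unit given to $A$ is worth $1$ if neither interval has supply, and $0$ if both do. If exactly one does, the unit completes $A$. It then has some value $\theta$, which depends on the later jobs competing with $A$ for the scarce supply. Thus $A$ is strictly preferred exactly when
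$$
q^2+2pq\,\theta>q,\qquad\text{that is,}\qquad \theta>\tfrac12 .
$$
The present priority depends on whether a future marginal value exceeds a threshold. That value can depend on another priority decision, and so on.

### B. Marginal values evaluate quantified formulas

Four mechanisms turn this example into a computation.

1. *Relay.* Serving a job early frees supply at its deadline. A chain of overlapping jobs therefore passes marginal values backward in time, averaging them over the supply outcomes on the way.
2. *Comparison.* Suppose two jobs can each use one unit, with values $\nu$ and $c$. The first unit of supply is worth $\max\{\nu,c\}$, and the second is worth $\min\{\nu,c\}$.
3. *Memory.* The remaining demand of a long job counts the intervals of ample supply since its arrival. It can thereby record one past outcome.
4. *Tuning.* A short chain of unit jobs produces a comparison level $c$ to exponential accuracy from the fixed probability $p$.

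Independent supply cannot be made to follow a prescribed pattern. The jobs are sized so that, on paths that leave the pattern, the relayed marginal value becomes exactly $0$ or $1$. Such paths contribute only known constants.

Consider a quantified formula
$$
G(\boldsymbol\zeta)=\mathsf Q_1X_1\cdots\mathsf Q_nX_n\;\varphi(\boldsymbol\zeta,X_1,\dots,X_n),\qquad \mathsf Q_j\in\{\exists,\forall\},\quad n\ge1. \tag{1}
$$
Here $\varphi$ is in conjunctive normal form (CNF), with $m$ clauses and $|\varphi|$ occurrences of literals. The free variables $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_r)$ occur only unnegated.

**Proposition 1 (Evaluation of formulas by optimal scheduling).** *Assume A1–A4. From (1), one can construct in polynomial time an instance, an interval $\tau$, two jobs $A$ and $R$, an affine map $\boldsymbol\zeta\mapsto\mathbf y(\boldsymbol\zeta)$, and a number $\varepsilon\ge2^{-O(n+m)}$ with the following properties in a suitable unit of energy.*

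1. *All energy data are integers bounded by a polynomial in the size of (1). At most $|\varphi|+2n+4$ jobs are present at any time.*
2. *The jobs present in interval $\tau$ are $A$, $R$, and one job for each occurrence of a free variable. If $r=0$, then $\tau=1$ and $\mathbf y(\cdot)$ is the initial demand vector.*
3. *Let $\boldsymbol\zeta\in\{0,\frac12,1\}^r$. The state $\mathbf y(\boldsymbol\zeta)$ is feasible in interval $\tau$, and for $g_\tau=\gamma$ its optimal action is unique. That action serves one unit to $A$ if $G(\lceil\boldsymbol\zeta\rceil)$ is true, and one unit to $R$ otherwise. It serves no other job. Every $\varepsilon$-optimal action has $v_A>\frac12$ in the first case and $v_A<\frac12$ in the second.*

The proof is in Appendix B. The net supply at these states is exactly one unit, so they lie in the net-zero zone.

### C. The main theorem

**Theorem 1 (Complexity of optimal scheduling).** *Fix any tariff and supply distribution satisfying A1 and A2, and assume A3 and A4.*

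1. *Computing an optimal or $\varepsilon$-optimal first action is PSPACE-hard. This holds even when all energy data are polynomially bounded multiples of a common unit, and the unique optimal first action gives the whole net supply to one of two jobs.*
2. *Computing the optimal cost to within $\varepsilon$ is PSPACE-hard.*
3. *An $\varepsilon$-optimal first action, and the optimal cost to within $\varepsilon$, can be computed in polynomial space.*
4. *Let $N_0$ be the largest number of jobs present at one time. Under the Exponential Time Hypothesis, no algorithm computes an $\varepsilon$-optimal first action in time $2^{o(N_0)}$ times a polynomial in the input length.*

Neither nondegeneracy condition can be removed. If $\pi^+=\pi^-$, all feasible policies make the same payment. If the supply is deterministic, the problem is a linear program with $NT$ service variables.

Finite support, on the other hand, can be relaxed. Wind turbines and solar inverters saturate at a rated output, which produces an atom above a continuous distribution.

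**Proposition 2 (Clipped supply).** *Replace A2 by the following assumption. The $g_t$ are i.i.d. on $[0,\gamma]$, with $\Pr(g_t=\gamma)=p\in(0,1)$ and $\gamma,p$ rational, and there is a constant $\Lambda$ such that $\Pr(\gamma-\eta<g_t<\gamma)\le\Lambda\eta$ for all $\eta>0$. Then computing an $\varepsilon$-optimal first action remains PSPACE-hard, with the data, including $L_t$, written in binary.*

## IV. Limits of Threshold Parameterization

Theorem 1 leaves one possibility open. An optimal policy might have few parameters that are expensive to find but cheap to use. Threshold learning as in [2] could then move the expense into training. The next theorem addresses this possibility, even when the parameters may depend on the entire instance.

**Theorem 2 (Size of optimal policies).** *Fix any tariff and supply distribution satisfying A1 and A2, and assume A3 and A4.*

1. *There are instances $I_n$, constructible in time polynomial in $n$, and tolerances $\varepsilon_n\ge2^{-O(n^3)}$ with the following property. If polynomial-size Boolean circuits map the states of $I_n$ to $\varepsilon_n$-optimal actions, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
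2. *For every $n\ge1$, there is an instance of size polynomial in $n$, and an interval in which $2n+2$ jobs are present, with the following property. Fix the supply in that interval at $\gamma$. If the feasible states are covered by convex zones on each of which an optimal policy is affine, then there are at least $2^n$ zones.*

The inclusion in part 1 would collapse the polynomial hierarchy [19]. Part 1 covers threshold tables, index rules, and neural networks of polynomial size and precision, regardless of how they are trained.

Part 2 concerns the form of policy found in [2]. For one job without price-responsive demand, a constant number of affine pieces suffices at each supply level.

## V. Conclusion

The exact low-dimensional structure of single-job procrastination does not extend to many rate-limited jobs, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. This already holds for a flat tariff, identical chargers, known jobs, and any fixed nondegenerate i.i.d. supply with finitely many rational values and rational probabilities.

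The cost of a wrong decision in our instances is exponentially small. The results do not settle whether accuracy $\varepsilon$ can be reached in time polynomial in the input length and $1/\varepsilon$. They also leave open fixed distributions without atoms, and fleets in which all jobs arrive together.

## Appendix A. Proof of Theorems

An *allocation* is a causal choice of numbers $u_{it}\in[0,\bar v]$, zero outside the window of job $i$, with $\sum_iu_{it}\le\hat g_t$. It may give a job more or less than its demand. Starting from $\mathbf y$ in interval $t$, its *payoff* is
$$
\sum_i\min\Big\{y_i,\ \sum_{s\ge t}u_{is}\Big\}.
$$
Let $S_t(\mathbf y)$ be the largest expected payoff. The following lemma applies the procrastination principle of [2] to each job.

**Lemma 1.** *For every feasible state,*
$$
C_t(\mathbf y)=\sum_{s\ge t}\mathbb E[L_s-g_s]^++\mathbf 1^\top\mathbf y-S_t(\mathbf y). \tag{2}
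$$

*Proof.* The import in interval $s$ is $[L_s-g_s]^++[\mathbf 1^\top\mathbf v_s-\hat g_s]^+$. Given a schedule, scale $\mathbf v_s$ down to total $\hat g_s$ whenever its total is larger. The result is an allocation with payoff $\mathbf 1^\top\mathbf y-\sum_s[\mathbf 1^\top\mathbf v_s-\hat g_s]^+$. This proves "$\ge$" in (2).

Conversely, given an allocation, serve each present job at the rate
$$
v_{is}=\min\big\{y_{is},\ \max\{u_{is},\ y_{is}-(e_i-s)\bar v\}\big\}. \tag{3}
$$
This schedule is causal and feasible. Suppose that $v_{is}>u_{is}$ for some $s$, and take the first such $s$. Before $s$ the job was unfinished, so its service equaled its allocation. After $s$ it is served at rate $\bar v$. Its service is thus at least its allocation throughout. Whether or not such an $s$ exists, it follows that
$$
\sum_s[v_{is}-u_{is}]^+\le\Big[y_i-\sum_su_{is}\Big]^+ .
$$
Since $[\mathbf 1^\top\mathbf v_s-\hat g_s]^+\le\sum_i[v_{is}-u_{is}]^+$, this proves "$\le$". ∎

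By Lemma 1, up to a term independent of $\mathbf v$,
$$
Q_t(\mathbf y,g_t,\mathbf v)=[\mathbf 1^\top\mathbf v-\hat g_t]^+-\Pi(\mathbf v),\qquad
\Pi(\mathbf v):=\mathbf 1^\top\mathbf v+S_{t+1}(\mathbf y-\mathbf v). \tag{4}
$$
Here $\Pi(\mathbf v)$ is the largest expected payoff when $\mathbf v$ is counted as the allocation in interval $t$. It is concave, because the payoff is concave and convex combinations of allocations are allocations.

### A. Proof of Theorem 1

We use the fact that deciding a closed quantified formula is PSPACE-complete, even with alternating quantifiers and a CNF having at most three literals per clause [15].

*Part 1.* Apply Proposition 1 with $r=0$, and test whether $v_A>\frac12$.

*Part 2.* Use the same instance. Equation (10) below shows that a unit of net supply in interval 1 adds $M=\max\{\nu,c\}$ to the optimal payoff. The reduction knows $c$, and by (9), $M=c$ if the formula is false and $M\ge c+\varepsilon_0$ if it is true.

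Form a second instance by raising $L_1$ by one unit, which removes this net supply. The two values of $S_1$ differ by $pM$. All other terms of (2) can be computed directly. The two optimal costs, each to within $p\varepsilon_0/5$, therefore decide the formula.

*Part 3.* Round an optimal allocation down to multiples of $\varepsilon/(NT)$. It remains causal and feasible and loses at most $\varepsilon$ on every path.

The best allocation on this grid can be found by depth-first evaluation of the decision tree. The depth is $O(T)$, and every action, state, and intermediate value has polynomially many bits. This uses polynomial space and gives the cost through (2). Rule (3) converts the allocation into a schedule whose cost, given $g_1$, is within $\varepsilon$ of optimal. The first action of that schedule is $\varepsilon$-optimal.

*Part 4.* The Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with $n$ variables and $m$ clauses cannot be decided in time $2^{o(n+m)}$ [20]. Apply Proposition 1 with $r=0$ and all quantifiers existential. Then $N_0\le3m+2n+4$. ∎

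### B. Proof of Theorem 2

*Part 1.* Let $\mathcal C$ be the set of all $O(n^3)$ clauses with at most three literals in $X_1,\dots,X_n$. Let $I_n$ be the instance of Proposition 1 for
$$
G(\boldsymbol\zeta)=\exists X_1\forall X_2\cdots\ \bigwedge_{E\in\mathcal C}(\zeta_E\vee E).
$$
Given a closed formula with this prefix and with clauses from $\mathcal C$, set $\zeta_E=0$ exactly for its clauses. Then $G(\boldsymbol\zeta)$ is its truth value. A polynomial-size circuit can compute $\mathbf y(\boldsymbol\zeta)$, evaluate the policy circuit there, and compare $v_A$ with $\frac12$. This gives polynomial-size circuits for a PSPACE-complete language.

*Part 2.* Apply Proposition 1 to
$$
G(\boldsymbol\zeta,\boldsymbol\zeta')=\exists X_1\cdots\exists X_n\ (X_1\vee\dots\vee X_n)\wedge\bigwedge_{j=1}^n\big((\neg X_j\vee\zeta_j)\wedge(\neg X_j\vee\zeta_j')\big).
$$
This formula is true exactly when $\zeta_j=\zeta'_j=1$ for some $j$. Free variables occur $2n$ times, so $2n+2$ jobs are present in interval $\tau$.

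The $2^n$ binary inputs with $\boldsymbol\zeta'=\mathbf 1-\boldsymbol\zeta$ make $G$ false, so $v_A=0$ at their states. The midpoint of any two of them has $\zeta_j=\zeta_j'=\frac12$ for some $j$. Since $\mathbf y(\cdot)$ is affine, Proposition 1 gives $v_A=1$ at the midpoint of the two states. No convex zone on which the policy is affine can contain two of these states. ∎

## Appendix B. Proof of Propositions

### A. Proof of Proposition 1

We work with allocations until the last step.

#### 1) Constants

Choose an integer $b\ge2$ so large that $J=\lceil b/q\rceil$ satisfies $6Jq^{b-1}\le1$. Then $J>b$ and $Jq\ge b$. For a fair coin, $b=8$ and $J=16$ will do. Put
$$
\alpha=q^J,\qquad \omega=q^{J-1},\qquad \rho=Jpq^{J-1},\qquad \kappa=p\rho,\qquad \beta=1-\frac1J,
$$
$$
w=q^b+bpq^{b-1},\qquad \Phi(\sigma)=\alpha+q\rho+\kappa\sigma .
$$
These constants satisfy
$$
\alpha<\omega\le\Phi(0),\qquad \alpha\le q^{J-b}w\le\Phi(0)<\Phi(1)\le q^{J-b}\le q. \tag{5}
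$$
Indeed, $\Phi(0)=\alpha+Jq\cdot pq^{J-1}$, whereas $\omega=\alpha+pq^{J-1}$ and $q^{J-b}w=\alpha+b\cdot pq^{J-1}$. Also, $\Phi(1)=q^{J-1}(q+Jp)\le Jq^{J-1}\le q^{J-b}$.

#### 2) Removing negations

In $\varphi$, replace each literal $X_j$ by a new variable $X_j^+$, and each literal $\neg X_j$ by a new variable $X_j^-$. Add the clauses $X_j^+\vee X_j^-$. The result is a monotone CNF $G_n$ with $m'=m+n$ clauses.

For $j=n,\dots,1$, eliminate the pair $(X_j^+,X_j^-)$ by setting
$$
G_{j-1}=\begin{cases}G_j(\cdot,1,0)\vee G_j(\cdot,0,1),&\mathsf Q_j=\exists,\\ G_j(\cdot,1,0)\wedge G_j(\cdot,0,1),&\mathsf Q_j=\forall.\end{cases}
$$
By induction, every $G_j$ is monotone and vanishes whenever one of its pairs is $(0,0)$. Moreover, $G_0=G$.

#### 3) Intervals and stages

Call an interval *on* if $g_t=\gamma$, and *off* otherwise. Choose the unit of energy so that the two largest supply values differ by $H$ units, where $H$ is fixed below. For any $h_t\in[0,H]$, setting $L_t=\gamma-h_t$ makes the net supply equal to $h_t$ when the interval is on, and zero when it is off.

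We use *coin intervals*, with $h_t=H$, and *token intervals*, with $h_t\in\{1,2\}$. They are grouped into $K$ consecutive stages, in this order:

- one *input stage* for each free variable;
- one *floor stage*, with index $k_0=r+1$;
- for each $j=1,\dots,n$ in turn, a *variable stage* for $X_j^+$, a variable stage for $X_j^-$, a floor stage, and a *ceiling stage*;
- one *clause stage* for each clause of $G_n$.

Every stage contains $J$ coin intervals. Each stage $k\ge k_0$ begins with an additional token interval $\tau_k$. Its size $h_{\tau_k}$ is $1$ for variable and floor stages, and $2$ for ceiling and clause stages. A last token interval $\tau_{K+1}$ of size $1$ ends the horizon.

Each floor or ceiling stage also contains a *tuning block* of consecutive token intervals of size $1$, placed just before its last $b$ coin intervals. Some intervals of the block are *marked*, always including the last. Block lengths and marks are chosen in step 6.

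A stage is *regular* if exactly one of its coin intervals is on. This has probability $\rho$, while no coin interval is on with probability $\alpha$. The *bit* $B_k$ of stage $k$ is $1$ if its last coin interval is off, and $0$ otherwise. Given regularity, $B_k=1$ with probability $\beta$. The bits of the input and variable stages assign values to the variables of $G_n$.

#### 4) Jobs

There are five kinds of jobs.

- **Carriers.** For each $k\ge k_0$, job $A_k$ has window $[\tau_k,\tau_{k+1}]$ and demand $\bar v+1$.
- **Memory jobs.** For each occurrence of the variable of stage $j$ in the clause of stage $k'$, there is a job with demand $(k'-j)\bar v$. Its window runs from the last coin interval of stage $j$ through the $(J-1)$st coin interval of stage $k'$.
- **Gates.** Each clause stage $k$ has a job with demand $1$. Its window consists of the last coin interval of stage $k-1$ and the interval $\tau_k$.
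- **Rivals.** Let $t_1<\dots<t_d$ be the marked intervals of a floor or ceiling stage $k$. There are $d$ jobs of demand $1$, with windows $[\tau_k,t_1],[t_1,t_2],\dots,[t_{d-1},t_d]$.
- **Sinks.** Each floor or ceiling stage has a job with demand $2\bar v$. Its window consists of the tuning block and the last $b$ coin intervals of the stage.

Let $\bar v$ be twice the sum of $h_t$ over all token intervals. Let $H\ge N\bar v$ be an integer of size $O(N\bar v)$ for which all supply values are whole numbers of units. Every job fits in its window. The choices in step 6 do not depend on $\bar v$ or $H$, so these definitions are not circular.

Set $\tau=\tau_{k_0}$ and $A=A_{k_0}$, and let $R$ be the first rival of stage $k_0$.

#### 5) Marginal values

In a coin interval that is on, it is feasible and optimal to allocate $\bar v$ to every job present. Let $o_i$ count these intervals in the window of job $i$, and let $U_i$ be its total allocation in token intervals. Its payoff is
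$$
\min\{y_i,\bar vo_i+U_i\}=\min\{y_i,\bar vo_i\}+\min\{U_i,D_i\},\qquad D_i:=[y_i-\bar vo_i]^+ .
$$
The first term does not depend on the decisions, and we drop it. We call $D_i$ the *need* of job $i$. Note that $U_i\le\bar v/2$ and that rate limits never bind in token intervals.

The need of a memory job or sink is a multiple of $\bar v$. Its payoff is therefore $U_i$ if $D_i>0$, and zero otherwise. Define its *weight* at any time as the conditional probability that $D_i>0$, given the supply so far. By the tower property, we may credit each unit given to such a job immediately with its current weight. These allocations then have no effect on later credits.

**Lemma 2.** *Suppose all stages before stage $k\ge k_0$ are regular. Consider a memory job that joins stage $j<k$ to clause stage $k'\ge k$.*

1. *If $k'=k$, its weight at $\tau_k$ is $\omega B_j$.*
2. *If $k'>k$, its weight is at most $\alpha$ at $\tau_k$, and at most $q^b$ in the tuning block of stage $k$, if there is one.*

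*Proof.* Before $\tau_k$, exactly $k-j-B_j$ coin intervals in its window have been on. Its need is therefore positive exactly when at most $k'-k-1+B_j$ of its coin intervals after $\tau_k$ are on. If $k'=k$, there are $J-1$ such intervals, and part 1 follows.

Now let $i=k'-k\ge1$, and suppose $d$ coin intervals of stage $k$ remain. Thus $d=J$ at $\tau_k$, and $d=b$ in the block. The job has $n'=iJ+d-1\le2iJ$ coin intervals left, and a positive need requires at least $n'-i$ of them to be off. By a union bound, its weight is at most
$$
\binom{n'}{i}q^{n'-i}\le\big(2\mathrm eJq^{J-1}\big)^i\,q^{d-1}\le q^d,
$$
because $2\mathrm eJq^{J-1}\le6Jq^b\le q$. ∎

**Lemma 3.** *Let $k$ be a floor or ceiling stage, with all earlier stages regular.*

1. *It is optimal to allocate the supply of the tuning block only to the rivals and the sink.*
2. *If the first rival receives $x$ at $\tau_k$, the optimal expected payoff of the rivals and the sink is a constant plus $c_k\min\{x,1\}$. The level $c_k\ge\alpha$ depends only on the block length and the marks.*
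3. *Given a subinterval of $\Phi([0,1])$ with rational endpoints and length $\delta>0$, one can find in polynomial time a marked block of length $O(1+\log(1/\delta))$ whose level lies in that subinterval.*

*Proof.* The sink has positive need exactly when at most one of the last $b$ coin intervals is on. Its weight throughout the block is therefore $w\ge q^b$. By Lemma 2, it is at least as valuable as every memory job. If $A_k$ has positive need, then at most one coin interval of the whole stage is on, so the sink has positive need too. Moving an allocation from $A_k$ to the sink thus never lowers the payoff. This proves part 1.

For part 2, if one of the first $J-b$ coin intervals is on, the first rival has no need and $x$ is irrelevant. Otherwise all rivals have need $1$. Consider this second case, which has probability $q^{J-b}$, and number the block intervals $1,\dots,\ell$.

Suppose the oldest rival present holds $x\in[0,1]$ just before block interval $j$. We claim that the optimal payoff from then on, counting the whole payoff of that rival, is affine in $x$ with slope $w+(1-w)\lambda_j$, where
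$$
\lambda_{\ell+1}=0,\qquad
\lambda_j=\begin{cases}q\lambda_{j+1},&j\text{ unmarked},\\ q+p\lambda_{j+1},&j\text{ marked}.\end{cases} \tag{6}
$$
We argue backward in $j$, noting that all these slopes lie in $[w,1]$.

- *Unmarked interval.* If it is off, nothing changes. If it is on, it is optimal to fill the rival and give the remaining $x$ to the sink, so the slope is $w$.
- *Marked interval.* If it is off, the rival leaves with payoff $x$, so the slope is $1$. If it is on, it is optimal to fill the rival and pass the remaining $x$ to the next rival, or to the sink if $j=\ell$.

Averaging over off and on gives (6). An allocation above $1$ to the first rival is useless. Part 2 therefore holds with $c_k=q^{J-b}\big(w+(1-w)\lambda_1\big)$, and $c_k\ge\alpha$ by (5).

For part 3, (5) shows that the midpoint of the given subinterval equals $q^{J-b}(w+(1-w)\lambda^*)$ for some $\lambda^*\in[0,1]$. The two maps in (6) send $[0,1]$ onto $[0,q]$ and $[q,1]$. We can thus choose the first $\ell-1$ maps one at a time so that the image of $[0,1]$ under their composition contains $\lambda^*$. This image also contains $\lambda_1$, and its length is at most $\max\{p,q\}^{\ell-1}$. Take $\ell$ large enough to make this at most $\delta/2$. ∎

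Suppose the stages before $k$ are regular. By Lemma 3, the only decision made before $\tau_{k+1}$ that affects later payoffs is the amount $x\in[0,2]$ given to $A_k$ at $\tau_k$. Let $f_k(x)$ be the optimal expected value, given the supply through $\tau_k$, of the whole payoff of $A_k$ plus everything credited to other jobs from $\tau_{k+1}$ on.

We now define quantities $\sigma_k$ and $\nu_k$ backward, as functions of the bits $B_1,\dots,B_{k-1}$. Start with $\sigma_{K+1}=0$, and put
$$
\bar\sigma_{k+1}=\beta\,\sigma_{k+1}|_{B_k=1}+(1-\beta)\,\sigma_{k+1}|_{B_k=0},\qquad \nu_k=\Phi(\bar\sigma_{k+1}). \tag{7}
$$
Table II gives $\sigma_k$. There, $\chi_k$ is $1$ if the bits satisfy the clause of stage $k$, and $0$ otherwise. All these quantities lie in $[0,1]$.

**Table II. Marginal value passed back by stage $k$**

| Type of stage $k$ | $\sigma_k$ |
|---|---|
| Variable | $\nu_k$ |
| Floor | $\max\{\nu_k,c_k\}$ |
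| Ceiling | $\min\{\nu_k,c_k\}$ |
| Clause, $B_{k-1}=1$ | $\nu_k$ |
| Clause, $B_{k-1}=0$ | $\alpha+(\omega-\alpha)\chi_k$ |

**Lemma 4.** *Let $k_0\le k\le K$, and suppose all stages before $k$ are regular. Then $f_k$ is affine with slope $\nu_k$ on $[0,1]$, and affine with slope $\alpha$ on $[1,2]$.*

*Proof.* We use backward induction and condition on the supply in stage $k$.

*Case 1: no coin interval is on.* The need of $A_k$ is $\bar v+1$, more than all token supply. Its payoff is linear in its allocation, so the optimal value is $x$ plus a term independent of $x$. The slope is $1$.

*Case 2: at least two coin intervals are on.* The need of $A_k$ is zero, and the slope is $0$.

Neither case requires any knowledge of the optimal continuation.

*Case 3: stage $k$ is regular.* The need of $A_k$ is $1$, so the slope on $[1,2]$ is $0$. Let $x\in[0,1]$. If $\tau_{k+1}$ is off, $A_k$ leaves with payoff $x$, and the slope is $1$.

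If $\tau_{k+1}$ is on, we claim that the slope is $\sigma_{k+1}$. For $k=K$ this is immediate, since $A_K$ is filled and no other job remains.

For $k<K$, Lemmas 2 and 3 and the induction hypothesis show that the objective at $\tau_{k+1}$ is a sum of concave piecewise-linear functions, one for each job present. All slopes lie in $[0,1]$, and it is optimal to allocate in order of decreasing slope.

First, $A_k$ takes $1-x$ at slope $1$. If stage $k+1$ is a clause stage, its gate takes its need $B_k$, also at slope $1$. The supply left over is $d-1+x$. Here $d=2$ for a ceiling stage and for a clause stage with $B_k=0$, and $d=1$ otherwise.

The slope in $x$ is therefore the $d$th largest value among the following units:

- the first and second units of $A_{k+1}$, worth $\nu_{k+1}\ge\omega$ and $\alpha$;
- in a floor or ceiling stage, one unit of the first rival, worth $c_{k+1}\ge\alpha$;
- in a clause stage whose clause is satisfied, two units of a memory job, each worth $\omega$;
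- units of other memory jobs, worth at most $\omega$ in a satisfied clause stage and at most $\alpha$ otherwise.

In every case this value is the entry of Table II, which proves the claim.

Combining the three cases, the slope on $[0,1]$ is $\alpha+\rho(q+p\bar\sigma_{k+1})=\nu_k$, and the slope on $[1,2]$ is $\alpha$. ∎

#### 6) Choosing the levels

Let $\sigma$ be a function of the bits of the input and variable stages. Say that it *separates* a Boolean function $G'$ at $(a,\delta)$ if $0\le a<a+\delta\le1$ and
$$
\sigma\le a\ \text{ when }G'=0,\qquad \sigma\ge a+\delta\ \text{ when }G'=1 .
$$
We move backward through the stages, computing such a pair $(a,\delta)$ at each step.

*Clause stages.* For a clause stage $k$, (7) and Table II give
$$
\bar\sigma_k=\beta\,\Phi(\bar\sigma_{k+1})+(1-\beta)\big(\alpha+(\omega-\alpha)\chi_k\big). \tag{8}
$$
Here we use, inductively, that $\bar\sigma_{k+1}$ depends only on the variables of $G_n$. The bit $B_{k-1}$ is not one of them.

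At the first clause stage $k_1$, it follows that $\bar\sigma_{k_1}$ is a known constant plus
$$
(1-\beta)(\omega-\alpha)\sum_{i=0}^{m'-1}(\beta\kappa)^i\chi_{k_1+i}.
$$
Thus $\bar\sigma_{k_1}$ separates $G_n$, with $\delta=(1-\beta)(\omega-\alpha)(\beta\kappa)^{m'-1}$ and with $a+\delta$ equal to its value when every $\chi_k$ is $1$.

*One quantifier.* Suppose the value $\bar\sigma$ passed back to the ceiling stage of quantifier $j$ separates $G_j$ at $(a,\delta)$. By Lemma 3, choose the level $c$ of that stage in the middle third of $[\Phi(a),\Phi(a+\delta)]$. The stage passes back exactly $c$ when $G_j=1$, and at most $\Phi(a)\le c-\kappa\delta/3$ when $G_j=0$.

For the preceding floor stage, choose the level $c'$ in the middle third of $[\Phi(\Phi(a)),\Phi(c)]$. This stage passes back exactly $\Phi(c)$ when $G_j=1$, and exactly $c'$ when $G_j=0$. Its value is therefore
$$
c'+\delta'G_j,\qquad \delta':=\Phi(c)-c'\ge\kappa^2\delta/9 .
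$$

The two variable stages average this value over $(X_j^+,X_j^-)$. Since $G_j(\cdot,0,0)=0$, they pass back
$$
\Phi(\Phi(c'))+\kappa^2\delta'\,\bar G,\qquad
\bar G=\beta^2G_j(\cdot,1,1)+\beta(1-\beta)\big(G_j(\cdot,1,0)+G_j(\cdot,0,1)\big).
$$
By monotonicity, $G_j(\cdot,1,1)=1$ whenever either of the other two values is $1$. Hence:

- if $\mathsf Q_j=\exists$, then $\bar G\le\beta^2$ when $G_{j-1}=0$, and $\bar G\ge\beta$ when $G_{j-1}=1$;
- if $\mathsf Q_j=\forall$, then $\bar G\le\beta$ when $G_{j-1}=0$, and $\bar G=\beta+\beta(1-\beta)$ when $G_{j-1}=1$.

In both cases the value passed back separates $G_{j-1}$ at a known pair, with gap at least $\kappa^4\beta(1-\beta)\delta/9$. It does not depend on the bit of the preceding stage, so the averaging in (7) leaves it unchanged.

*The first floor stage.* After $n$ such steps, $\bar\sigma_{k_0+1}$ separates $G$ at a known pair $(a_0,\delta_0)$, with $\delta_0\ge2^{-O(n+m)}$. From now on write $\nu=\nu_{k_0}$ and $c=c_{k_0}$. Choose $c$ in the middle third of $[\Phi(a_0),\Phi(a_0+\delta_0)]$, and set $\varepsilon_0=\min\{\kappa\delta_0/3,\ q\rho,\ p\}$. Then
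$$
\nu\ge c+\varepsilon_0\ \text{ if }G(\boldsymbol\zeta)=1,\qquad
\nu\le c-\varepsilon_0\ \text{ if }G(\boldsymbol\zeta)=0. \tag{9}
$$

Every tuning block has length $O(n+m)$, so every level is a rational number with $O(n+m)$ bits. Each target interval is obtained from (8), or by a constant number of operations on the most recently chosen levels. No step requires evaluating the formula. The construction therefore takes polynomial time, and $T$, $N$, $\bar v$, and $H$ are polynomially bounded.

There are $|\varphi|+2n$ memory jobs, and at most four other jobs are present at any time. In interval $\tau$, only $A$, $R$, and the memory jobs of the input stages are present. This proves parts 1 and 2 of the proposition.

#### 7) The optimal action in interval $\tau$

Define $\mathbf y(\boldsymbol\zeta)$ as follows. A memory job joining input stage $j$ to clause stage $k'$ has remaining demand $(k'-k_0+\zeta_j)\bar v$. Every other job has its initial demand. This map is affine. The state is feasible, and no job must be served in interval $\tau$.

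For binary $\boldsymbol\zeta$, this is the state left by regular input stages with bits $\boldsymbol\zeta$, so the lemmas apply. If $\zeta_j=\frac12$, the corresponding memory jobs have positive need on exactly the same paths as for $\zeta_j=1$. On those paths their need is at least $\bar v/2\ge U_i$, so their payoffs are also the same, up to terms independent of the decisions. The lemmas and (9) thus apply with $\lceil\boldsymbol\zeta\rceil$ in place of $\boldsymbol\zeta$.

Let $\mathbf v$ be a feasible action, with total $s$, of which $v_{\mathrm{mem}}$ goes to memory jobs. If $s\le1$, Lemmas 2–4 give
$$
\Pi(\mathbf v)=\Pi(\mathbf 0)+\nu v_A+cv_R+\sum_{i\text{ memory}}w_iv_i, \tag{10}
$$
where the weights satisfy $w_i\le\alpha$. If $s>1$, concavity of $\Pi$ along the ray through $\mathbf v$ shows that the right side of (10) is still an upper bound.

Let $M=\max\{\nu,c\}$, and let $\mathbf v^*$ serve one unit to the job $i^*\in\{A,R\}$ that attains this maximum. The net supply is $1$, so (4) and (10) give
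$$
\begin{aligned}
Q_\tau(\mathbf v)-Q_\tau(\mathbf v^*)
&\ge[s-1]^++M-\nu v_A-cv_R-\alpha v_{\mathrm{mem}}\\
&=(M-\nu)v_A+(M-c)v_R+(M-\alpha)v_{\mathrm{mem}}+M[1-s]^++(1-M)[s-1]^+\\
&\ge\varepsilon_0\big(s-v_{i^*}+|s-1|\big).
\end{aligned}
$$
The last step uses (9), together with $M-\alpha\ge q\rho$ and $1-M\ge p$.

Hence $\mathbf v^*$ is the unique optimal action. Take $\varepsilon=\varepsilon_0/3$. Every $\varepsilon$-optimal action gives at least $\frac23$ to $i^*$ and at most $\frac13$ to all other jobs together. By (9), $i^*=A$ exactly when $G(\lceil\boldsymbol\zeta\rceil)$ is true. This proves part 3. ∎

### B. Proof of Proposition 2

Take the construction above with $r=0$, for a two-point distribution with the same $p$. Keep its jobs and its numbers $h_t$. For a small $\eta\in(0,\gamma]$, choose the unit of energy so that $H$ units equal $\eta$, and let $L_t$ lie $h_t$ units below $\gamma$.

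Under the clipped distribution, the net supply is $h_t$ when $g_t=\gamma$, and zero when $g_t\le\gamma-\eta$. The sequence of net supplies is therefore within total variation distance $T\Lambda\eta$ of the two-point sequence.

Measure energy in the new unit, and let $Y$ be the total demand of the jobs. The supplies are independent and enter the allocation problem only through the net supplies, so optimal allocations may be taken to depend on these alone. Every payoff lies in $[0,Y]$. The function $\Pi$ in (4) thus differs between the two models by at most $YT\Lambda\eta$, uniformly in $\mathbf v$.

Choose $\eta$ to be a power of $\frac12$ with $YT\Lambda\eta\le\varepsilon/4$. Polynomially many bits suffice. Every $(\varepsilon/2)$-optimal first action at $g_1=\gamma$ is then $\varepsilon$-optimal in the two-point model, and by Proposition 1 it decides the formula. ∎
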